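# How fast can the range of a Gaussian random field be estimated on a growing lattice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz, Scott and Nguyen study covariance estimation from $n$ noise-free observations of a Gaussian field on a perturbed lattice in $\mathbb R^d$. They conclude that the nearly root-$n$ rate of the inversion-free estimator cannot be substantially improved. For the correlation parameters, this conclusion needs an eigenvalue bound that their assumptions do not imply. We find the limit that the assumptions do impose. For a continuous correlation function satisfying their polynomial decay condition, no estimator is uniformly more accurate than $\exp(-Cn^{1/d})$. We construct an isotropic correlation function, satisfying all their assumptions, whose range is estimated by maximum likelihood with error $\exp(-cn^{1/d})$. Faster decay lowers this ceiling. Among band-limited correlation functions that decay like $\exp(-c|s|^\gamma)$, $0<\gamma<1$, the best possible rate is $n^{-1/2-1/(\gamma d)}$ up to logarithms, and maximum likelihood attains it in a second example. Both examples are band-limited and oversampled by the lattice, and in both the inversion-free estimator is no faster than root-$n$.

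## 1. Introduction

Fitting a Gaussian process to spatial data usually means estimating a variance and a few correlation parameters, such as a range. When the domain grows and the sites stay separated, the familiar rate for all of them is $n^{-1/2}$. Mardia and Marshall [10] and Bachoc [2] proved this for maximum likelihood under regularity conditions. Anitescu, Chen and Stein [1] proposed a cheaper estimator that never inverts a covariance matrix.

Keshavarz, Scott and Nguyen [7] analysed that estimator on perturbed lattices, assuming only identifiability and polynomial decay. They give the rate $\sqrt{\ln n/n}$, a minimax lower bound of order $n^{-1/2}$, and the conclusion that nothing is lost in rate relative to maximum likelihood.

Their lower bound is derived for the correlation parameters. It uses their Proposition A.1(a), by which the smallest eigenvalue of the correlation matrix stays away from zero. That holds when the spectral density is positive everywhere [2, 3], but it can fail otherwise, as Bachoc and Furrer [3] point out. Positivity is not assumed in [7]. The statement of their Theorem 3.3 survives, because it concerns the whole parameter vector and the variance alone forces the rate $n^{-1/2}$. What is left open is how well the correlation parameters can be estimated under their assumptions.

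Faster rates are known in particular singular models. The rate $n$ occurs for a moving-average unit root [4], for the location of a spectral pole [5], and for the location of a spectral jump [14]. Rosenblatt [13] showed that a spectral gap makes prediction errors exponentially small. The Gaussian kernel has been studied separately, mainly on fixed domains [9, 17], most recently by Qaqish, Banerjee and Li [12], whose minimax analysis also uses Gaussian affinities. We know of no earlier superpolynomial rate for a range parameter with summable correlations, and of no sharp relation between the decay of the correlation and the best attainable rate.

**Outline of main results.** All results concern noise-free data on a perturbed lattice.

(a) For continuous correlation functions with the decay assumed in [7], the error $\exp(-Cn^{1/d})$ cannot be improved. For one band-limited isotropic model, maximum likelihood achieves $\exp(-cn^{1/d})$.

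(b) If the correlation function is band-limited and decays like $\exp(-c|s|^\gamma)$, $0<\gamma<1$, the range cannot be estimated faster than $n^{-1/2-1/(\gamma d)}/\ln n$. For each such $\gamma$, one model attains this up to logarithms. The lower bound has an extension to spectral densities with stretched exponential tails.

(c) In these examples the inversion-free estimator of the range is no faster than $n^{-1/2}$.

**Plan of the paper.** Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. Section 5 contains the proofs, which use four lemmas from the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the Loewner order. $\Pi_m$ is the space of real polynomials on $\mathbb R^d$ of degree at most $m$. Positive constants $c,C$ may change from line to line. They may depend on the model, on $d$ and on $\delta$, but not on $n$ or on the perturbations of the sites. All statements are for sufficiently large $n$.

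## 2. Problem set up and the two estimators

**Assumption 2.1.** For some $\delta\in[0,1/2)$ and $n=N^d$, the design is
$$\mathcal D_n=\{v+\delta p_v:\ v\in\{1,\dots,N\}^d\},\qquad p_v\in[-1,1]^d\ \text{arbitrary}.$$

We observe $Y=(G(s))_{s\in\mathcal D_n}$, where $G$ is a centred stationary Gaussian field with covariance $R(s,\eta)=\phi K(s,\theta)$. The parameter $\eta=(\phi,\theta)$ lies in $\Omega=\mathcal I\times\Theta$, and $K(\cdot,\theta)$ is a continuous correlation function. The covariance matrix of $Y$ is $R_n(\eta)=\phi K_n(\theta)$. The conditions of [7] are as follows. A *window* is the set of lags from a site to the sites within a fixed distance of it.

- **(A1)** $\mathcal I\subset(0,\infty)$ and $\Theta$ are compact and connected.
- **(A2)** The maximum of $|K(\cdot,\theta_1)-K(\cdot,\theta_2)|$ over every window is at least $c|\theta_1-\theta_2|$.
- **(A3)** $K$ and its $\theta$-derivatives, up to a specified order at most three, are bounded by $C/(1+|s|^{d+1})$.
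- **(A4)** The maximum modulus over every window of every unit directional derivative of $R$ in $\eta$ is at least $c$. Distinct values of $\eta$ give distinct covariances on every window.

In a *scale model*, $\mathcal I$ and $\Theta$ are nondegenerate compact intervals in $(0,\infty)$, and
$$K(s,\theta)=K(\theta s),\qquad K(s)=\int e^{is\cdot\omega}f(\omega)\,d\omega .$$
Thus $\theta$ is the inverse range. We call $K$ *band-limited* if $f$ has bounded support. Our examples satisfy the following condition.

**Assumption 2.2.** The model is a scale model, $K$ is isotropic, and $|K(s)|\le C(1+|s|)^{-d-4}$. The density $f$ vanishes for $|\omega|>W_0$, where $W_0\max\Theta\le d^{-1/2}$.

By rescaling $K$ and $\theta$, we always take $W_0=1$ in the proofs.

**Remark 2.1.** Assumptions 2.1 and 2.2 imply (A1)–(A4), with three derivatives in (A3). Indeed, a band-limited $K$ is its own convolution with a Schwartz function. Its derivatives therefore decay as fast as $K$, which gives (A3). Next, every site has a neighbour at a lag $s$ with $1-2\delta\le|s|\le2\sqrt d$. At this lag $|\theta s\cdot\omega|\le2<\pi$ on the support of $f$, so
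$$\partial_\theta K(\theta s)=-\int (s\cdot\omega)\sin(\theta s\cdot\omega)f(\omega)\,d\omega\le -c. \tag{2.1}$$
This lag and the lag $0$ give (A2) and (A4).

Let $\hat\theta^{\rm ML}_n$ be the $\theta$-component of any maximizer of the likelihood over $\Omega$. Let $\hat\theta^{\rm IF}_n$ be that of any maximizer of the inversion-free objective
$$Y^\top R_n(\eta)Y-\tfrac12\|R_n(\eta)\|_F^2 .$$
Lower bounds are stated through
$$\mathcal R_n(\varepsilon)=\inf_{\hat\theta}\ \sup_{\eta\in\Omega}\ \Pr\nolimits_\eta\big(|\hat\theta-\theta|\ge\varepsilon\big),$$
where the infimum is over all estimators.

## 3. Main results

Assumption 2.1 is in force throughout.

### 3.1. Polynomial decay

The first result is the lower bound that holds without a condition on the spectrum.

**Theorem 3.1.** Suppose that (A1) holds, that (A3) holds for first derivatives, and that $\Theta$ contains a line segment. Then
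$$\mathcal R_n\big(\exp(-Cn^{1/d})\big)\ge 1/4 .$$

This bound is sharp up to the constant $C$, already for an isotropic field with unknown variance and range.

**Theorem 3.2.** Fix $d\ge1$, $q>0$ and nondegenerate compact intervals $\mathcal I,\Theta\subset(0,\infty)$. There is a correlation function satisfying Assumption 2.2 and $|K(s)|\le C(1+|s|)^{-q}$ such that, on every perturbed lattice,
$$\sup_{\eta\in\Omega}\Pr\nolimits_\eta\Big(|\hat\theta_n^{\rm ML}-\theta|\ge \exp(-cn^{1/d})\Big)\le\exp\big(-cn^{5/(4d)}\big).$$

The function $K$ does not depend on $n$ or on the design. It is a sum of damped hole effects,
$$K(s)=\sum_{j\ge j_0}\pi_j\,\Psi(r_js)\,g(w_js),\qquad r_j=e^{-1/j},\qquad \sum_j\pi_j=1. \tag{3.1}$$
Here $\Psi$ is the characteristic function of the uniform law on the unit sphere. The damping $g$ is the characteristic function of a radial law on the unit ball, with
$$|g(s)|\le C\exp\big(-c|s|/\ln^2(e+|s|)\big). \tag{3.2}$$
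Following Ingham [6], one can take the law of $\sum_k a_kU_k$, where the $U_k$ are independent and uniform on the unit ball and $a_k=c/(k\ln^2(k+1))$ has sum one. Each $k$ with $a_k|s|\ge C$ contributes a factor at most $1/e$ to $|g(s)|$, which gives (3.2).

The $j$th term of (3.1) has its spectrum in the shell $\big||\omega|-r_j\big|\le w_j$. The shells become thinner and fainter as $j$ grows. A larger sample can filter out more of the bright shells and locate a thinner one.

### 3.2. Stretched exponential decay

Thin shells produce slowly decaying correlations. The next two theorems quantify this trade-off.

**Theorem 3.3.** Consider a scale model, not necessarily isotropic, in which
$$|K(s)|\le C e^{-c|s|^\gamma},\qquad f(\omega)\le Ce^{-c|\omega|^\beta},$$
with $0<\gamma\le1$ and $0<\beta\le\infty$. The value $\beta=\infty$ means that $K$ is band-limited. Then
$$\mathcal R_n\Big(c\,n^{-\frac12-\frac1{\gamma d}-\frac1{\beta d}}/\ln n\Big)\ge1/4 .$$

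**Theorem 3.4.** Fix $d\ge1$, $0<\gamma<1$ and nondegenerate compact intervals $\mathcal I,\Theta\subset(0,\infty)$. There is a correlation function satisfying Assumption 2.2 and $|K(s)|\le Ce^{-c|s|^\gamma}$ such that, on every perturbed lattice,
$$\sup_{\eta\in\Omega}\Pr\nolimits_\eta\Big(|\hat\theta_n^{\rm ML}-\theta|\ge n^{-\frac12-\frac1{\gamma d}}(\ln n)^{6+2/\gamma}\Big)\le \exp(-c\ln^3n).$$

The gain over root-$n$ is essentially $N^{1/\gamma}$, the distance at which the bound on $K$ falls to $e^{-cN}$. Combining the two theorems, with $\beta=\infty$, gives a continuum of exact exponents.

**Corollary 3.1.** For every $a>\frac12+\frac1d$ there is an isotropic scale model satisfying (A1)–(A4) in which the minimax rate for $\theta$ is $n^{-a}$, up to powers of $\ln n$.

### 3.3. The inversion-free estimator

**Theorem 3.5.** Under Assumption 2.2, for $\eta$ in the interior of $\Omega$ and every $\varepsilon>0$,
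$$\limsup_{n\to\infty}\Pr\nolimits_\eta\big(|\hat\theta_n^{\rm IF}-\theta|\le\varepsilon n^{-1/2}\big)\le C\varepsilon .$$

So under the assumptions of [7], the error of the inversion-free range estimate can exceed that of maximum likelihood by a factor $\exp(cn^{1/d})$. By Theorem 3.1, this is also the order of the largest possible gain over root-$n$, up to the constant in the exponent.

## 4. Discussion

(a) The examples are built to be extremal and are not proposed as models for data. For Matérn covariances the spectral density is positive, and the root-$n$ lower bound of [7] applies.

(b) Exact observation matters. Independent noise of fixed variance keeps the smallest eigenvalue away from zero, and the proof of Theorem 3.1 then returns the bound $cn^{-1/2}$.

(c) We do not match the constants in Theorems 3.1 and 3.2, or the logarithms in Theorems 3.3 and 3.4. We also do not know whether Theorem 3.3 is sharp for finite $\beta$.

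## 5. Proofs of the main results

Let $\Sigma,\Sigma'$ be positive definite, and let $e^{2\ell_i}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The Hellinger affinity of the corresponding centred Gaussian laws is
$$\varrho(\Sigma,\Sigma')=\frac{(\det\Sigma\det\Sigma')^{1/4}}{\det\big((\Sigma+\Sigma')/2\big)^{1/2}}=\prod_i(\cosh\ell_i)^{-1/2}. \tag{5.1}$$
It can only increase when the data are replaced by a statistic. We write $\varrho_n(\eta,\eta')=\varrho(R_n(\eta),R_n(\eta'))$.

Both lower bounds use Le Cam's two-point argument. Suppose that
$$e^{-1/\sqrt n}K_n(\theta_1)\preceq K_n(\theta_2)\preceq e^{1/\sqrt n}K_n(\theta_1). \tag{5.2}$$
For a common value of $\phi$, (5.1) gives $\varrho^2\ge e^{-1/8}$. The total variation distance is then at most $\sqrt{1-\varrho^2}<1/2$, so $\mathcal R_n(|\theta_1-\theta_2|/2)\ge1/4$.

We also use that a symmetric matrix on $\mathcal D_n$ with entries $O((1+|s-s'|)^{-d-1})$ has bounded operator norm, by Gershgorin's theorem.

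### Proof of Theorem 3.1

Let $\theta_1$ be an endpoint of the segment. The function $K(\cdot,\theta_1)$ is continuous and integrable, so it has a continuous spectral density, which is bounded below on some ball. Lemma A.1 gives $K_n(\theta_1)\succeq e^{-\Lambda N}I$.

By (A3), $\|K_n(\theta_2)-K_n(\theta_1)\|_{\rm op}\le C|\theta_2-\theta_1|$ along the segment. Hence (5.2) holds when $|\theta_2-\theta_1|=e^{-\Lambda N}/(2C\sqrt n)$. ∎

### Proof of Theorem 3.2

Fix an integer $p\ge\max(q,d+4)+1$. In (3.1) take
$$j_0=1,\qquad w_j=e^{-Dj^3},\qquad \pi_j=c_*w_j^p,$$
where $D\ge10$ will be chosen in terms of $p$, and $c_*$ normalizes the weights. All shells lie in the unit ball. By (3.2),
$$|K(s)|\le C\sum_jw_j^p(1+w_j|s|)^{1-p}\le C(1+|s|)^{1-p}.$$
So Assumption 2.2 and the required decay hold.

Put $t=|\omega|^2$ and $t_j=r_j^2$. On shell $j$ we have $|t-t_j|\le2w_j$. Also
$$|t_i-t_j|\ge 1/(8i^2)\qquad(j\ne i). \tag{5.3}$$
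Let $m\asymp N$, $T$, $h=\ln(\theta'/\theta)$ and $\Delta$ be as in Lemma A.3. Let $J$ be the largest integer with $3pJ^3\le m$.

**Claim 1.** If $D$ is large enough and $w_J^{1/256}\le|h|\le m^{-3/4}$, then $\Delta(V)\ge\exp(cJ^4)$ for some subspace $V\subset\Pi_m$.

*Proof.* Constants $C_p$ below depend only on $p$. Define
$$Z(t)=\prod_{i<J}(t-t_i)^{k_i},\qquad k_i=\Big\lceil \frac{p(J^3-i^3)}{2i^3}\Big\rceil\le\frac{pJ^3}{2i^3}.$$
Then $\deg Z\le pJ^3$. Let $\mathcal J$ be the set of integers in $[J/4,J/2]$, and put $\kappa=|\mathcal J|$. Take
$$V=\{Z(|\omega|^2)Q(|\omega|^2):\ \deg Q<\kappa\}\subset\Pi_m .$$
Fix $P=ZQ\in V$, normalized by $\max_{[0,1]}|Q|=1$.

On a shell $i<J$ we have $|Z|\le(2w_i)^{k_i}$, and $w_i^{p+2k_i}\le w_J^p$ by the choice of $k_i$. On the remaining shells $|Z|\le1$. Therefore
$$\|P\|^2\le c_*e^{C_pJ^3}w_J^p. \tag{5.4}$$

Now let $j\in\mathcal J$, let $t$ come from shell $j$, and put $x=e^{2h}t$. Since $w_j\le w_J^{1/64}$, we have $|h|\ge w_j^{1/4}$. Consequently
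$$w_j^{1/2}\le|x-t_j|\le5J^{-9/4}.$$
By (5.3), $|x-t_i|\ge1/(16i^2)$ for all $i<J$ with $i\ne j$. The series $\sum_i i^{-3}\ln(16i^2)$ converges, and $(p+k_j)j^3\le\frac58pJ^3$. It follows that
$$w_j^pZ(x)^2\ge e^{-C_pJ^3}w_j^{p+k_j}\ge e^{-C_pJ^3}w_J^{5p/8}.$$

For each $j\in\mathcal J$, let $x_j$ minimize $|Q|$ over these values of $x$. The $\kappa$ points $x_j$ lie in $[0,1]$ and are $1/(16J^2)$-separated. Lagrange interpolation gives $\max_j|Q(x_j)|\ge\kappa^{-1}(16J^2)^{-\kappa}\ge e^{-J^3}$. As $\phi'/\phi$ is bounded below,
$$\|TP\|^2\ge c_*e^{-C_pJ^3}w_J^{5p/8}. \tag{5.5}$$

By (5.4) and (5.5), $\|TP\|^2/\|P\|^2\ge\exp\big((3pD/8-2C_p)J^3\big)$. Choose $D$ so that this is at least $e^{4J^3}$. The bound holds throughout $V$, so each of the $\kappa$ factors of $\Delta(V)$ is at least $e^{J^3}$. ∎

For $|h|\ge m^{-3/4}$, Lemma A.4(a) gives a subspace with $\Delta\ge\exp(cm^{5/4})$. Since $J^3\asymp N$, Lemma A.3 now shows that
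$$\varrho_n(\eta,\eta')\le\exp(-cN^{5/4})\qquad\text{whenever }|\theta'-\theta|\ge e^{-cN}.$$
By (A3) and Lemma A.1, the hypothesis of Lemma A.2 holds with $S=Ce^{\Lambda N}$. That lemma bounds the error probability by $Cn^2e^{2\Lambda N}\exp(-cN^{5/4})$, which proves the theorem. ∎

### Proof of Theorem 3.3

The main step is a weighted Markov-type inequality.

**Claim 1.** For all $\theta\in\Theta$ and all nonzero $a\in\mathbb R^n$,
$$\big|\partial_\theta\ln\big(a^\top K_n(\theta)a\big)\big|\le S_n:=CN^{1/\gamma+1/\beta}\ln N. \tag{5.6}$$

Given the claim, (5.2) holds for $|\theta_1-\theta_2|=1/(\sqrt n\,S_n)$, and the theorem follows.

*Proof of Claim 1.* Take $|a|=1$. Put $\chi(\omega)=\sum_sa_se^{i\theta s\cdot\omega}$ and $u(z)=\chi(z)\chi(-z)$. Then $u$ is entire and equals $|\chi|^2$ on $\mathbb R^d$. With $Q=a^\top K_n(\theta)a$,
$$Q=\int uf,\qquad \theta\,\partial_\theta Q=\int(\omega\cdot\nabla u)f .$$
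For real $x$ and complex $z$,
$$u(x)\le n,\qquad |\nabla u(x)|\le CN\sqrt{n\,u(x)},\qquad |u(x+z)|\le ne^{CN|z|}.$$
Lemma A.1 gives $Q\ge e^{-\Lambda N}$, uniformly in $\theta$.

Set $\epsilon=e^{-(\Lambda+1)N}$, $L=C_1N^{1/\gamma}$ and $W=C_1N^{1/\beta}$. For large $C_1$, the spectrum of $u$ lies in the ball of radius $L$, and
$$\int_{|s|>L}|K|\le\epsilon,\qquad\int_{|\omega|>W}|\omega|f\le\epsilon .$$
Define
$$f_L(\omega)=\epsilon+(2\pi)^{-d}\int_{|s|\le L}K(s)e^{-is\cdot\omega}\,ds,$$
so that $f\le f_L\le f+2\epsilon$ on $\mathbb R^d$. The function $F=uf_L$ is bounded and nonnegative on $\mathbb R^d$, with spectrum in the ball of radius $2L$. Let
$$F^*(x)=\sup_{z\in\mathbb C^d}|F(z)|\,e^{-4L|z-x|}.$$

We first bound the integral of $F^*$. Fix a Schwartz function $k$ whose Fourier transform equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$. Then
$$F(z)=\int F(y)L^dk(L(z-y))\,dy,\qquad |k(z)|\le C(1+|z|)^{-d-1}e^{3|\operatorname{Im}z|}.$$
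Using $1+L|x-y|\le(1+L|z-y|)(1+L|z-x|)$, we obtain
$$F^*(x)\le C\int F(y)L^d(1+L|x-y|)^{-d-1}dy .$$
Since $F\le uf+2\epsilon n$,
$$\int_{|x|\le W}F^*\le CQ+C\epsilon nW^d\le CQ. \tag{5.7}$$

Next we bound $|\nabla u|f$ pointwise. If $u(x)\le\epsilon^2$, then $|\nabla u(x)|\le CN\sqrt n\,\epsilon$. Suppose instead that $u(x)>\epsilon^2$, and assume $f_L(x)>0$, since otherwise $f(x)=0$. For a real unit vector $v$, put $U(t)=u(x+tv)$. Then $|U(t)/U(0)|\le e^{CN}$ on the complex disc $|t|\le1$.

Landau's lemma [15, §3.9, Lemma α] states the following. If $U$ is analytic and $|U/U(0)|<e^{M}$ on the unit disc, with $M>1$, then $U'(0)/U(0)=-\sum_j1/t_j+O(M)$, the sum being over the zeros in $|t|\le1/2$. In our case Jensen's formula shows that there are at most $CN$ such zeros. Order them by increasing modulus.

These zeros are also zeros of $t\mapsto F(x+tv)$. Jensen's formula on the circle of radius $r=j/(4L)$ gives
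$$F(x)\prod_{i\le j}\frac r{|t_i|}\le F^*(x)e^{4Lr},\qquad\text{hence}\qquad F(x)\le F^*(x)\Big(\frac{4eL|t_j|}{j}\Big)^j .$$
We also have $F(x)\le F^*(x)$, and $\min(1,y^j)\le y$ for $y\geq0$. Therefore $F(x)/|t_j|\le4eLF^*(x)/j$. Summing over $j$ and maximizing over $v$,
$$|\nabla u(x)|f(x)\le F(x)\Big(CN+\sum_j|t_j|^{-1}\Big)\le CL(\ln N)F^*(x).$$

Combining the two cases with (5.7) and the tail bound on $f$ yields
$$|\theta\,\partial_\theta Q|\le CWL(\ln N)Q+CWN\sqrt n\,\epsilon+CNn\epsilon .$$
The last two terms are at most $Q$, because $\epsilon\le e^{-N}Q$. This proves (5.6). ∎

### Proof of Theorem 3.4

In (3.1) take
$$M_j=6^j,\qquad \pi_j\propto e^{-M_j},\qquad w_j=j^2M_j^{1-1/\gamma}.$$
Choose $j_0$ so large that, for $j\ge j_0$, we have $w_j\le j^{-2}/200$ and shell $j$ lies in $\{1/2\le|\omega|^2\le1\}$.

**Claim 1.** $|K(s)|\le Ce^{-c|s|^\gamma}$. In particular, Assumption 2.2 holds.

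*Proof.* If $|s|\le M_j^{1/\gamma}$, then $e^{-M_j/2}\le e^{-|s|^\gamma/2}$. Otherwise write $|s|=xM_j^{1/\gamma}$ with $x>1$. Then $w_j|s|=j^2M_jx$, and
$$\frac{w_j|s|}{\ln^2(e+w_j|s|)}\ge\frac{cM_jx}{\ln^2(e+x)}\ge cM_jx^\gamma=c|s|^\gamma .$$
In both cases (3.2) bounds the $j$th term of (3.1) by $Ce^{-M_j/2}e^{-c|s|^\gamma}$. Now sum over $j$. ∎

**Claim 2.** Let $j$ be large and $2j^2M_j\le\zeta\le3j^2M_j$. The probability measure proportional to $|\omega|^\zeta f(\omega)\,d\omega$ gives mass at most $e^{-M_j/2}$ to the complement of shell $j$.

*Proof.* For $\omega$ in shell $i\neq j$ and $\omega'$ in shell $j$, the quantity $\ln(|\omega|/|\omega'|)$ differs from $1/j-1/i$ by at most $0.04\,|1/j-1/i|$. For $i<j$, the ratio of the masses of shells $i$ and $j$ is therefore at most
$$\exp\big(M_j-1.92(j-i)M_j\big)\le e^{-0.9(j-i)M_j}.$$
For $i>j$ we use $M_i\ge(1+5(i-j))M_j$, and the ratio is at most
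$$\exp\big(M_j-M_i+3.12(i-j)M_j\big)\le e^{-(i-j)M_j}.$$
Summing over $i$ proves the claim. ∎

Let $m\asymp N$ be as in Lemma A.3, and let $j$ be the largest integer with $2j^2M_j\le m$. Put
$$k=\frac{j^2M_j}2,\qquad \kappa=\Big\lfloor\frac{M_j}{4\ln(1/w_j)}\Big\rfloor .$$
Then
$$j\asymp\ln N,\qquad k\asymp N,\qquad\kappa\asymp \frac N{\ln^3N},\qquad\frac{\kappa}{w_j}\asymp\frac{N^{1/\gamma}}{(\ln N)^{3+2/\gamma}}.$$

Take an orthonormal basis of the spherical harmonics of degrees $l\le k$, extended as homogeneous polynomials $H$. There are at least $cN^{d-1}$ of them. The spaces $V_H$ of Lemma A.4(b) are mutually orthogonal, $T$-invariant and contained in $\Pi_m$.

For each of them, $\zeta=4k+2l$ lies in the range of Claim 2. The measure $\nu$ of Lemma A.4(b) therefore satisfies
$$\int(t-r_j^2)^{2\kappa}d\nu\le(2w_j)^{2\kappa}+e^{-M_j/2}\le(3w_j)^{2\kappa}.$$
For the direct sum $V$ of the $V_H$, that lemma gives
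$$\ln\Delta(V)\ge cN^{d-1}\kappa\,\ln\Big(1+\Big(\frac{\kappa h}{18w_j}\Big)^2\Big)\ge\frac{cn}{\ln^3N}\min\Big(1,\frac{h^2N^{2/\gamma}}{(\ln N)^{6+4/\gamma}}\Big).$$

If $|\theta'-\theta|\ge n^{-1/2}N^{-1/\gamma}(\ln n)^{6+2/\gamma}$, the right side is at least $c\ln^3n$. Lemma A.3 then gives $\varrho_n(\eta,\eta')\le\exp(-c\ln^3n)$. By (5.6), Lemma A.2 applies with $S$ polynomial in $n$, and the theorem follows. ∎

### Proof of Theorem 3.5

Let a dot denote $\partial_\theta$, and define
$$B(\theta)=\dot K_n-bK_n,\qquad b=\langle\dot K_n,K_n\rangle/\|K_n\|_F^2 .$$
By (A3) and $\|K_n\|_F^2\ge n$, the scalar $b$ is bounded, and $B$ is bounded and Lipschitz in operator norm.

Suppose that $|\hat\theta^{\rm IF}_n-\theta|\le\varepsilon n^{-1/2}$. Outside an event of vanishing probability, $|Y|^2\le2\phi n$, and the unconstrained maximizer in $\phi$,
$$Y^\top K_n(\hat\theta_n^{\rm IF})Y/\|K_n(\hat\theta_n^{\rm IF})\|_F^2,$$
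is close to the true variance. The estimate is then an interior stationary point, so $Y^\top B(\hat\theta_n^{\rm IF})Y=0$. Hence
$$|Y^\top B(\theta)Y|\le C\varepsilon\sqrt n. \tag{5.8}$$
This quadratic form has mean $\phi\langle B,K_n\rangle=0$ and variance $2\phi^2\|K_n^{1/2}BK_n^{1/2}\|_F^2$.

**Claim 1.** $\|K_n^{1/2}BK_n^{1/2}\|_F\ge c\sqrt n$.

*Proof.* Each row of $B$ contains the diagonal entry $-b$ and the entry $\partial_\theta K(\theta s)-bK(\theta s)$ at the lag in (2.1). Thus $\|B\|_F\ge c\sqrt n$.

The entries of $B$ are Fourier transforms of $\dot f_\theta-bf_\theta$, where $f_\theta=\theta^{-d}f(\cdot/\theta)$. The density $f$ is nonnegative and has bounded second derivatives, so $|\nabla f|\le C\sqrt f$. It also has bounded support. Hence $|\dot f_\theta-bf_\theta|\le C\sqrt{f_\theta}$.

Split the Fourier integral into the parts $f_\theta>x^2$ and $f_\theta\le x^2$, writing $B=B_1+B_2$. Then $\pm B_1\preceq(C/x)K_n$. Also $\|B_2\|_{\rm op}\le Cx$, as one sees by bounding the indicator of the support by a fixed nonnegative Schwartz function. Therefore
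$$\|B\|_F^2=\langle B,B_1\rangle+\langle B,B_2\rangle\le\frac{C\sqrt n}{x}\|K_n^{1/2}BK_n^{1/2}\|_F+Cx\sqrt n\,\|B\|_F .$$
A small fixed $x$ proves the claim. ∎

The matrix in Claim 1 has bounded operator norm. Lyapunov's theorem shows that the standardized form $Y^\top B(\theta)Y$ is asymptotically normal. So (5.8) has probability at most $C\varepsilon+o(1)$. ∎

## Appendix: Auxiliary results

We use a standard estimate, obtained by expanding in tensor Legendre polynomials on an inscribed cube. Let $\mathcal B\subset\{|\omega|\le R\}$ be a ball of radius $r$. Every complex polynomial $P$ of degree at most $m$ satisfies
$$|\mathrm{coef}(P)|+\sup_{|\omega|\le R}|P|\le C^{m+1}\|P\|_{L^2(\mathcal B)},\qquad C=C(d,r,R). \tag{A.1}$$

**Lemma A.1.** Suppose that a spectral density is at least $c_1>0$ on a ball $\mathcal B$ of radius $r$ inside $\{|\omega|\le R\}$. Then its covariance matrix on $\mathcal D_n$ is $\succeq e^{-\Lambda N}I$, where $\Lambda$ depends only on $c_1,r,R,d,\delta$.

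*Proof.* Let $|a|=1$ and $\chi(\omega)=\sum_sa_se^{is\cdot\omega}$. We begin as in [2, 3]. Let $g_0$ be the characteristic function of a smooth even probability density on the unit ball. After enlarging $R$, we have $\sum_{s'\ne s}|g_0(R(s-s'))|\le1/2$ for all $s\in\mathcal D_n$. By Gershgorin's theorem, the average of $|\chi(R\omega)|^2$ against this density is at least $1/2$. Thus $\sup_{|\omega|\le R}|\chi|\ge1/2$.

Let $P$ be the Taylor polynomial of $\chi$ of degree $M=\lceil tN\rceil$. On $\{|\omega|\le R\}$,
$$|\chi-P|\le\sqrt n\,(2e\sqrt d\,R/t)^{M+1}.$$
For a large fixed $t$, this is at most $(4C)^{-M-1}$, with $C\ge1$ from (A.1). Then $\sup|P|\ge1/4$, and (A.1) gives $\|\chi\|_{L^2(\mathcal B)}\ge C^{-M-1}/8$. The quadratic form at $a$ is at least $c_1\|\chi\|^2_{L^2(\mathcal B)}$. ∎

The next lemma is the usual bracketing bound for maximum likelihood; compare [16].

**Lemma A.2.** In a scale model, suppose that $|\partial_\theta\ln(a^\top K_n(\theta)a)|\le S$ for all $a\ne0$ and $\theta\in\Theta$, where $S\ge1$. Then
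$$\Pr\nolimits_\eta(|\hat\theta_n^{\rm ML}-\theta|\ge\varepsilon)\le Cn^2S\sup_{\eta'\in\Omega:\,|\theta'-\theta|\ge\varepsilon}\varrho_n(\eta,\eta').$$

*Proof.* Cover the set of such $\eta'$ by $Cn^2S$ rectangles within it, of sides at most $c/n$ and $c/(nS)$. Fix a point $\eta_1$ in one of them. Throughout that rectangle,
$$e^{-1/n}R_n(\eta_1)\preceq R_n(\eta')\preceq e^{1/n}R_n(\eta_1).$$
So the density of $Y$ under $\eta'$ is at most $e\bar p$, where $\bar p$ is the density of $\mathcal N(0,e^{1/n}R_n(\eta_1))$. If the maximizer lies in the rectangle, then $e\bar p(Y)\ge p_\eta(Y)$. By Markov's inequality and (5.1), this has probability at most
$$\sqrt e\int\sqrt{\bar p\,p_\eta}\le e^{3/4}\varrho_n(\eta,\eta_1).$$
Sum over the rectangles. ∎

For $\eta,\eta'\in\Omega$ put $\tau=\frac12\ln(\phi'/\phi)$ and $h=\ln(\theta'/\theta)$. On polynomials define
$$\|P\|^2=\int P^2f,\qquad (TP)(\omega)=e^\tau P(e^h\omega).$$
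For a finite-dimensional space $V$ of polynomials, let $e^{2\ell_i}$ be the eigenvalues of the form $\|TP\|^2$ relative to $\|P\|^2$ on $V$. Set $\Delta(V)=\prod_i\cosh\ell_i$.

**Lemma A.3.** Under Assumption 2.2 there is $c_0>0$ such that, with $m=\lfloor c_0N\rfloor$,
$$\varrho_n(\eta,\eta')\le2\Delta(V)^{-1/2}$$
for every subspace $V\subset\Pi_m$ and all $\eta,\eta'\in\Omega$.

*Proof.* We show that $Y$ nearly determines the derivatives of $G$ at the centre of the design. The tool is Beurling's sampling theorem [11, Theorem 3]. It states that if a bounded function $F$ has spectrum in the ball of radius $\sigma$, and every point of $\mathbb R^d$ is within distance $r$ of a set $E$, with $\sigma r<\pi/2$, then $\sup|F|\le\sup_E|F|/\cos(\sigma r)$.

Move the origin to the centre of the cube, and extend $\mathcal D_n$ to an infinite perturbed lattice $E$. We may take $r=\sqrt d$. Each point of $E\setminus\mathcal D_n$ has a coordinate of modulus at least $N/2$. With $k=\lfloor N/(24d)\rfloor$, let
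$$\psi(s)=\prod_{i=1}^d\Big(\frac{\sin(s_i/(4dk))}{s_i/(4dk)}\Big)^k .$$
Its spectrum lies in the ball of radius $1/(4\sqrt d)$, and $|\psi|\le3^{-k}$ on $E\setminus\mathcal D_n$.

Let $\nu$ be a complex measure of total variation one on $\{|\xi|\le d^{-1/2}\}$, and suppose that $F(s)=\int e^{is\cdot\xi}d\nu$ vanishes on $\mathcal D_n$. Beurling's theorem, with $\sigma r=5/4$, gives $\sup|F\psi|\le C3^{-k}$.

Take $m\le k$. On the polydisc $|z_i|\le m$ we have $|F\psi|\le Ce^{5m/4}3^{-k}$ and $|\psi|\ge e^{-m/4}$. Cauchy's estimates then yield
$$|\partial^\alpha F(0)|\le Ce^{2m}3^{-k}\qquad(|\alpha|\le m).$$
By the Hahn–Banach theorem, there are coefficients $a_{\alpha,s}$ with
$$\sup_{|\xi|\le d^{-1/2}}\Big|(i\xi)^\alpha-\sum_{s\in\mathcal D_n}a_{\alpha,s}e^{is\cdot\xi}\Big|\le Ce^{2m}3^{-k}.$$
The symmetry $\xi\mapsto-\xi$ allows them to be taken real. So for every $\eta$, the statistic $\sum_sa_{\alpha,s}G(s)$ approximates $\partial^\alpha G(0)$ with root mean square error at most $Ce^{2m}3^{-k}$.

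By (A.1), the covariance matrix of $(\partial^\alpha G(0))_{|\alpha|\le m}$ is $\succeq C^{-m-1}I$. For small $c_0$, the covariance matrix of the approximations is therefore within factors $(1\pm e^{-c_0N})^2$ of it, in the Loewner order. The dimension is polynomial in $N$. Hence (5.1) shows that $\varrho_n(\eta,\eta')$ is at most twice the affinity for the derivatives.

Since $f$ is even, the covariance form of the derivatives is, after changes of sign, $P\mapsto\phi\int P(\theta\omega)^2f$ on $\Pi_m$. Rescaling $P$ turns the two forms into $\|P\|^2$ and $\|TP\|^2$. Restricting to $V$ can only increase the affinity. ∎

**Lemma A.4.** Suppose that Assumption 2.2 holds.

(a) For $V=\operatorname{span}\{1,\omega_1,\dots,\omega_1^m\}$, we have $\Delta(V)\ge\cosh(mh/4)^{m/2}$.

(b) Suppose that $f$ is supported in $\{1/2\le|\omega|^2\le1\}$. Let $H\neq0$ be a homogeneous harmonic polynomial of degree $l$. For integers $k\geq0$ and $\kappa\geq1$, put
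$$V_H=\{H(\omega)|\omega|^{2k}Q(|\omega|^2):\ \deg Q\le\kappa\}.$$
Let $\nu$ be the law of $t=|\omega|^2$ under the density proportional to $|\omega|^{4k+2l}f$. If $\int(t-t_*)^{2\kappa}d\nu\le v^{2\kappa}$ for some $t_*$ and $v>0$, then
$$\Delta(V_H)^2\ge\big(1+(\kappa h/(6v))^2\big)^\kappa .$$

*Proof.* Both spaces are $T$-invariant. In an orthonormal basis of an invariant space, $\Delta$ equals
$$\Delta[T]=\frac{\det(I+T^\top T)}{2^{\dim}\,|\det T|}.$$
If $T$ is block triangular, then $\Delta[T]$ is at least the product of the values for its diagonal blocks; see Lin [8]. To verify this, write $\det(I+T^\top T)$ as the sum of the squares of all minors of $T$. Keep only the minors that use equally many rows and columns from each block. Each of these is a product of minors of the diagonal blocks.

(a) In the Gram–Schmidt basis, $T$ is triangular with diagonal entries $e^{\tau+ih}$, $0\le i\le m$. Hence $\Delta(V)\ge\prod_i\cosh(\tau+ih)$. At least $m/2$ of the numbers $\tau+ih$ have modulus at least $m|h|/4$.

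(b) Identify $V_H$ with the polynomials of degree at most $\kappa$ in $L^2(\nu)$. Up to a positive factor, $T$ maps $Q(t)$ to $Q(\lambda t)$, where $\lambda=e^{2h}$.

Let $Q_i$ be the monic orthogonal polynomials of $\nu$. Put $b_i=\|Q_i\|_\nu/\|Q_{i-1}\|_\nu$, and let $\sigma_i$ be the sum of the zeros of $Q_i$. These zeros lie in $[1/2,1]$, so $\sigma_i\ge i/2$. Comparing the two leading coefficients,
$$Q_i(\lambda t)=\lambda^iQ_i(t)+\lambda^{i-1}(\lambda-1)\sigma_iQ_{i-1}(t)+\text{terms of lower degree}.$$
So $T$ is triangular in the orthonormal basis. Its diagonal block with indices $i-1,i$ is a positive multiple of
$$\begin{pmatrix}1&(\lambda-1)\sigma_i/b_i\\0&\lambda\end{pmatrix}.$$
For $x,y>0$,
$$\Delta\!\begin{bmatrix}x&z\\0&y\end{bmatrix}=\frac{(1+x^2)(1+y^2)+z^2}{4xy}\ge1+\frac{z^2}{4xy}.$$
The block above therefore has value at least $1+\sigma_i^2\sinh^2(h)/b_i^2$, and every $1\times1$ block has value at least $1$.

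Apply the block inequality once with the odd $i$ and once with the even $i$. Together with the convexity of $y\mapsto\ln(1+e^y)$, this gives
$$\Delta(V_H)^2\ge\prod_{i=1}^\kappa\Big(1+\frac{h^2\sigma_i^2}{b_i^2}\Big)\ge\Big(1+h^2\Big(\prod_{i=1}^\kappa\frac{\sigma_i}{b_i}\Big)^{2/\kappa}\Big)^\kappa .$$
Finally, $\prod_i\sigma_i\ge(\kappa/(2e))^\kappa$. Since $Q_\kappa$ has the least norm among monic polynomials of its degree, $\prod_ib_i=\|Q_\kappa\|_\nu\le\|(t-t_*)^\kappa\|_\nu\le v^\kappa$. As $2e<6$, the result follows. ∎

## References

[1] M. Anitescu, J. Chen, M. L. Stein, An inversion-free estimating equations approach for Gaussian process models, *J. Comput. Graph. Statist.* 26 (2017).

[2] F. Bachoc, Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes, *J. Multivariate Anal.* 125 (2014).

[3] F. Bachoc, R. Furrer, On the smallest eigenvalues of covariance matrices of multivariate spatial processes, arXiv:1602.02882.

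[4] R. A. Davis, W. T. M. Dunsmuir, Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle, *Econometric Theory* 12 (1996).

[5] L. Giraitis, J. Hidalgo, P. M. Robinson, Gaussian estimation of parametric spectral density with unknown pole, *Ann. Statist.* 29 (2001).

[6] A. E. Ingham, A note on Fourier transforms, *J. London Math. Soc.* 9 (1934).

[7] H. Keshavarz, C. Scott, X. Nguyen, On the consistency of inversion-free parameter estimation for Gaussian random fields, arXiv:1601.03822.

[8] M. Lin, Determinantal inequalities for block triangular matrices, *Math. Inequal. Appl.* 18 (2015).

[9] W.-L. Loh, T.-K. Lam, Estimating structured correlation matrices in smooth Gaussian random field models, *Ann. Statist.* 28 (2000).

[10] K. V. Mardia, R. J. Marshall, Maximum likelihood estimation of models for residual covariance in spatial regression, *Biometrika* 71 (1984).

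[11] A. Olevskii, A. Ulanovskii, On Beurling's sampling theorem in $\mathbb R^n$, arXiv:1106.0576.

[12] A. Qaqish, S. Banerjee, D. Li, Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel, arXiv:2610.10080.

[13] M. Rosenblatt, Some purely deterministic processes, *J. Math. Mech.* 6 (1957).

[14] M. Taniguchi, Non-regular estimation theory for piecewise continuous spectral densities, *Stochastic Process. Appl.* 118 (2008).

[15] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.

[16] W. H. Wong, X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *Ann. Statist.* 23 (1995).

[17] W. Xu, M. L. Stein, Maximum likelihood estimation for a smooth Gaussian random field model, *SIAM/ASA J. Uncertain. Quantif.* 5 (2017).
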